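# A SPARSITY THRESHOLD FOR THE CONDITIONAL MARGINAL STOPPING RULE IN HIGH DIMENSIONAL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Forward quantile regression can be stopped by a maximum-score test that treats the selected markers as if they had been fixed in advance. We ask how many active markers this rule can tolerate. We consider the unweighted score with extreme value calibration, regular error densities, and $d$ sub-Gaussian markers whose covariance has bounded eigenvalues, with $\log n\lesssim\log d=o(n^{1/14})$. Suppose that $s=o(\log d)$ markers are active and their coefficient vector has norm $o(s^{-1/2})$. We prove that the probability of continuing past the first correct model is asymptotically at most the nominal level, even if inactive markers enter first. For general bounded effects, the same holds when $s\log s=o(\log d)$. The order $\log d$ is sharp: for every $c>0$, there are Gaussian designs with bounded eigenvalues, small effects and $s\le c\log d$ for which this probability tends to one. The main tool is a dimension-free bound on the effect of data-dependent conditioning. It also sharpens the known bound on the post-selection inference constant when the largest eigenvalue of the design is bounded.

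**Key words and phrases:** Extreme value distribution, Family-wise error rate, Forward selection, Maximal score statistic, Post-selection inference.

## 1. Introduction

Stepwise conditional analysis is a routine part of genome-wide association studies (Yang et al., 2012). The most significant marker joins the covariates, the other markers are scanned again, and the search ends when a scan finds nothing. Each scan is calibrated as though its conditioning set were pre-specified, although that set was chosen from the same data.

Our starting point is the quantile regression version proposed by Tang et al. (2022). They derived the extreme value limit of a maximum-score statistic given a fixed set of protected covariates. Following Tang et al. (2018), they also used the test as a stopping rule, which they supported by simulation but not by theory. We ask how many active markers there can be before the P-values of this rule become invalid.

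The problem is simple if the active markers enter first, because the decisive test then conditions on a non-random set. Davies and Dümbgen (2022) give results of this kind for least squares. However, inactive variables can enter early (Su, 2018), and the noise may determine which ones do.

Existing work handles this by changing the rule. Fithian et al. (2015) obtain exact P-values for the max-$t$ test of Buja and Brown (2014) in Gaussian linear models by conditioning on the selection. Kozbur (2020) proves convergence rates for testing-based forward selection, with thresholds enlarged according to the sparse eigenvalues of the design. Simultaneous inference (Berk et al., 2013) protects against every selection rule, but the bound of Bachoc et al. (2018) then adds a term of order $\{K\log(d/K)\}^{1/2}$ for models of size $K$ and a fixed restricted isometry constant. None of these results determines when the unadjusted rule keeps its level.

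In this paper, we show that for designs with bounded eigenvalues and small effects, the boundary is $s\asymp\log d$. It does not involve the sample size. Below the boundary, the rule controls its error without an irrepresentable condition, a minimum signal condition or homoscedasticity. At the boundary, it can fail with probability tending to one, and its multiple testing adjustment does not help. For general bounded effects, we locate the boundary up to a factor $\log\log d$.

Section 2 describes the rule and states the results, and Section 3 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. Sequential conditional test

### 2.1 Model settings

Let $(Y_i,W_i)$, $i=1,\ldots,n$, be independent copies of $(Y,W)$. Here $W=(X^\top,Z^\top)^\top\in\mathbb R^p$ consists of $d$ markers $X$ and $q$ protected covariates $Z$. For a fixed $\tau\in(0,1)$, assume that
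$$Y=W^\top\theta_0+\varepsilon,\qquad \Pr(\varepsilon\le0\mid W)=\tau,\qquad\theta_0=(\beta_0^\top,\alpha_0^\top)^\top .$$
Let $\mathcal A$ be the support of $\beta_0$ and $s=|\mathcal A|$. The distribution may depend on $n$. A *model* is a set $E\subset\{1,\ldots,p\}$ containing the protected indices, and it is *correct* if $\mathcal A\subset E$. We write $\|\cdot\|$ for the Euclidean and operator norms.

### 2.2 The stopping rule

Let $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $\hat\theta_E$ be any minimizer of $\sum_i\rho_\tau(Y_i-W_i^\top\theta)$ over vectors supported on $E$. For $j\notin E$, let $X^*_{ij}$ be the least squares residuals of marker $j$ on the covariates in $E$, and define
$$S_j(E)=\frac{\sum_iX_{ij}^*\psi_\tau(Y_i-W_i^\top\hat\theta_E)}{\{\tau(1-\tau)\sum_iX_{ij}^{*2}\}^{1/2}},\qquad T(E)=\max_{j\notin E}S_j(E)^2 .$$
This is the statistic $T_{n,2}(\tau)$ of Tang et al. (2022) with conditioning set $E$.

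Fix $\gamma\in(0,1)$ and let $E_0$ consist of the protected indices. At $E_k$, compute
$$P_k=1-\exp\Big(-\pi^{-1/2}\exp\Big[-\tfrac12\{T(E_k)-2\log(d-k)+\log\log(d-k)\}\Big]\Big).$$
If $P_k\le\gamma$, add a maximizing marker to obtain $E_{k+1}$. Otherwise, or if $P_k$ is undefined, stop. Let $\hat k$ be the number of markers added.

A second stage retains the first $\hat k^*$ of them. Here $\hat k^*$ is the largest $k\le\hat k$ such that $P_l\le\gamma/(\hat k-l)$ for all $l<k$, except that one marker is always retained when $\hat k\ge1$.

Let $k_0$ be the index of the first correct model, with $k_0=\infty$ if none is reached. The null hypothesis tested at $E_k$ is true exactly when $k\ge k_0$. The family-wise error rates of the two stages are therefore $\Pr(\hat k>k_0)$ and $\Pr(\hat k^*>k_0)$, as in Fithian et al. (2015).

### 2.3 Asymptotic properties below the threshold

We use the following conditions, in which the constants do not depend on $n$.

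**A1.** The dimension $q$ is fixed, $\log n=O(\log d)$ and $\log d=o(n^{1/14})$. For every unit vector $u$, $\mathbb E\exp\{(u^\top W)^2/C_1\}\le2$.

**A2.** $\mathbb EX_j^2=1$ for all $j$, and the eigenvalues of $\Sigma=\mathbb E(WW^\top)$ lie in $[C_2^{-1},C_2]$.

**A3.** The conditional density $f(u\mid w)$ of $\varepsilon$ is bounded by $C_3$ and is $C_3$-Lipschitz in $u$. On every bounded interval, it is bounded away from zero uniformly in $w$ and $n$. Moreover, $\|\beta_0\|\le C_4$.

**A4.** $s=o(\log d)$, and either (i) $\sqrt s\,\|\beta_0\|\to0$, or (ii) $s\log s=o(\log d)$.

The rule is unchanged if each marker is replaced by its standardized population residual on $Z$. Thus A2 corresponds to condition A2(i) of Tang et al. (2022). Our tail and density conditions are stronger than theirs because the intermediate models are misspecified. Condition A4(i) covers coefficients of order $(\log d/n)^{1/2}$ and much larger ones, while A4(ii) covers any fixed $s$.

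**Theorem 1.** *Under A1–A4, there are a constant $C$ and non-random sets $N\supset\mathcal A$ with $\log|N|=o(\log d)$ such that*
$$\Pr\{\hat k\le\min(k_0,Cs),\ E_{\hat k}\subset N\}\ge1-\gamma-o(1).$$
*In particular, $\Pr(\hat k^*>k_0)\le\Pr(\hat k>k_0)\le\gamma+o(1)$.*

The proof has two parts. We first show that the signal can only lead the search into a set of $d^{o(1)}$ markers, and that conditioning inside this set barely changes the scores of markers not adjacent to it. We then show that no choice of $O(s)$ conditioning variables can raise the noise in the remaining scores to the critical value. The second part is where $s=o(\log d)$ is essential.

The level is attained when the signals are detectable.

**Theorem 2.** *Suppose that A1–A4 hold and $\min_{j\in\mathcal A}|\beta_{0j}|\ge C_5(\log d/n)^{1/2}$, where $C_5$ is sufficiently large in terms of $\tau$ and the constants in A1–A3. Then $\Pr(k_0<\infty)\to1$ and $P_{k_0}$ converges in distribution to the uniform law on $(0,1)$. Hence $\Pr(\hat k>k_0)\to\gamma$.*

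### 2.4 Failure at the threshold

**Theorem 3.** *Let $c_*>0$, and let $d$ satisfy the growth conditions in A1. There is a sequence of distributions satisfying A1–A3 and A4(i), with $Z=1$, Gaussian markers, independent normal errors and $s\le c_*\log d$, such that*
$$\Pr\{k_0<\infty,\ P_{k_0}\le d^{-3/2},\ \hat k^*>k_0\}\to1 .$$
*The constant $C_2$ depends on $c_*$. The active coefficients have order $(\log d/n)^{1/2}$ and can be taken to exceed any prescribed multiple of it.*

The construction uses about $s/2$ groups of markers. In each group, several equally good proxies compete, and the one with the largest noise enters ahead of the active markers. Each such choice carries a selection bias of constant size. One further inactive marker collects these biases, and its score has order $\sqrt s$ once the model is correct. At $s\asymp\log d$, this reaches the critical value.

### 2.5 A dimension-free bound for data-dependent conditioning

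A union bound over conditioning sets of size $K$ costs $(K\log d)^{1/2}$, which is already too large when $K$ is constant. The next result replaces the dimension by the largest eigenvalue.

**Proposition 1.** *Let $0<a\le b\le\lambda$ and $0<\delta\le b$. Let $H$ be a positive semidefinite matrix with $\|H\|\le\lambda$, whose principal submatrices of order at most $K$ have eigenvalues in $[a,b]$. Let $h$ be a vector with $\|h\|\le\lambda$ and $\|h_E\|\le\delta$ whenever $|E|\le K$. Suppose that the random vector $\xi$ satisfies $\mathbb E\exp(u^\top\xi)\le\exp(\nu^2\|u\|^2/2)$ for all $K$-sparse $u$. Then, for each $x\ge0$, with probability at least $1-e^{-x}$,*
$$\max_{|E|\le K}|h_E^\top H_{EE}^{-1}\xi_E|\le C\nu\delta\{K\log(e\lambda/\delta)+x\}^{1/2},$$
*where $C$ depends only on $a$ and $b$.*

Consider now a Gaussian linear model with known variance and a fixed design with unit-norm columns and $d\times d$ Gram matrix $R$. The post-selection inference constant of Berk et al. (2013) is the $(1-\gamma)$th quantile of the largest absolute centered $z$-statistic, over all coefficients in all submodels considered.

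**Corollary 1.** *Suppose that the principal submatrices of $R$ of order at most $K+1$ have eigenvalues in $[a,b]$, where $a>0$. Let $\lambda=\max(b,\|R\|)$, and let $\delta\in(0,b]$ bound $\|R_{Ej}\|$ for all $j\notin E$ and $|E|\le K$. The constant for submodels of size at most $K+1$ is at most*
$$\{2\log(d/\gamma)\}^{1/2}+a^{-1/2}+C\delta\{K\log(e\lambda/\delta)\}^{1/2},$$
*where $C$ depends only on $a$ and $b$.*

One may take $\delta$ to be the restricted isometry constant. Theorem 3.3 of Bachoc et al. (2018) has a last term of order $\delta\{K\log(6d/K)\}^{1/2}$, whereas ours is free of $d$ when $\lambda$ is bounded. It then matches the order $\delta\{K\log(1/\delta)\}^{1/2}$ of the lower bound in their Corollary 4.3, which applies for small $\delta$ and $K\lesssim\delta^2d$ and uses designs with $\|R\|\le2$.

## 3. Discussion

The stopping rule needs no adjustment for selection under A1–A4. This justification cannot be extended to $s\asymp\log d$ under an eigenvalue condition alone, even when $n$ is a large power of $d$. Theorem 3 is a worst-case statement, and we do not claim that typical genetic designs behave in this way.

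The threshold is sharp under A4(i). For larger effects, the range $\log d/\log\log d\lesssim s\ll\log d$ remains open. We have not analyzed estimated density weights or the multiplier bootstrap, although the weighted statistic with the true densities coincides with ours in Theorem 3. The exponent $1/14$ is not optimized, and the results give no numerical cut-off for $s$ in finite samples.

## Supplementary Materials

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### S1. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $\Pi_E$ be the projection onto the coordinates in $E$. Put $Q=I-H/b$ and $\rho=1-a/b$. Then $\|\Pi_EQ\Pi_E\|\le\rho$, $\|Q\|\le\lambda/\delta$, and
$$h_E^\top H_{EE}^{-1}\xi_E=b^{-1}\sum_{k\ge0}\xi^\top(\Pi_EQ)^k\Pi_Eh. \tag{S.1}$$
We split every projection in this series into blocks of sorted coordinates, a device familiar from Candès et al. (2006).

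Let $M=\lceil16\lambda^2/\{\delta(1-\rho)\}^2\rceil$. Given a vector $y$, rank its coordinates by decreasing absolute value, breaking ties by index. Let $I_0(y)$ contain the first $MK$ coordinates. For $m\ge1$, let $I_m(y)$ contain those with ranks in $(4^{m-1}MK,4^mMK]$. For $|E|\le K$ and $m\ge1$,
$$\|\Pi_{E\cap I_m(y)}y\|\le2^{1-m}M^{-1/2}\|y\|. \tag{S.2}$$
For every $m\ge0$, the set $E\cap I_m(y)$ takes at most $(e4^mM)^K$ values as $E$ varies.

For a sequence $\omega=(m_0,\ldots,m_k)$ of nonnegative integers, put $|\omega|=\sum_i(1+m_i)$. Define recursively
$$y_0=h,\qquad u_i=\Pi_{E\cap I_{m_i}(y_i)}y_i,\qquad y_{i+1}=Qu_i,$$
and let $u_\omega(E)=u_k$. Summing over $m_k$, then over $m_{k-1}$, and so on, gives
$$\sum_{m_0,\ldots,m_k}u_\omega(E)=(\Pi_EQ)^k\Pi_Eh .$$
As $E$ varies, $u_\omega(E)$ ranges over at most $(4eM)^{K|\omega|}$ non-random $K$-sparse vectors.

Set $w_0=\rho$ and $w_m=2^{-m}(1-\rho)/2$ for $m\ge1$. By (S.2) and the choice of $M$, we have $\|u_0\|\le\delta2^{-m_0}$ and $\|u_i\|\le w_{m_i}\|u_{i-1}\|$. For $m_i=0$, the latter uses that $u_{i-1}$ is supported on $E$. Hence
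$$\|u_\omega(E)\|\le\delta c_\omega,\qquad c_\omega=2^{-m_0}\prod_{i=1}^kw_{m_i}.$$
Since $\sum_mw_m=(1+\rho)/2<1$ and $\sum_mmw_m<\infty$, the sum $\sum_\omega c_\omega|\omega|$ over sequences of all lengths is finite and depends only on $\rho$.

There are $2^{l-1}$ sequences with $|\omega|=l$. By the sub-Gaussian tail bound, outside an event of probability at most $\sum_{l\ge1}2^l4^{-l}e^{-x}=e^{-x}$,
$$|\xi^\top u_\omega(E)|\le\nu\delta c_\omega[2\{x+K|\omega|\log(16eM)\}]^{1/2}\quad\text{for all }\omega\text{ and }E.$$
Substitute this in (S.1) and use $\log(16eM)\le C\log(e\lambda/\delta)$. ∎

**Proof of Corollary 1.** Let $\xi\sim N(0,R)$. The largest statistic for variable $j$ is
$$\Gamma_j=\max_{|E|\le K,\ j\notin E}\frac{|\xi_j-R_{jE}R_{EE}^{-1}\xi_E|}{(1-R_{jE}R_{EE}^{-1}R_{Ej})^{1/2}} .$$
The denominators are at least $a^{1/2}$. Apply Proposition 1 with $H=R$, $\nu^2=b$, and $h$ equal to the $j$th column of $R$ with its $j$th entry set to zero. This gives $\mathbb E\Gamma_j\le a^{-1/2}+C\delta\{K\log(e\lambda/\delta)\}^{1/2}$. Since $\Gamma_j$ is a maximum of absolute standard normal variables, Gaussian concentration gives $\Pr(\Gamma_j>\mathbb E\Gamma_j+u)\le e^{-u^2/2}$. A union bound over $j$ completes the proof. ∎

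### S2. Technical lemmas

Assume A1–A3. Write $\ell=\log d$ and $\sigma_\tau^2=\tau(1-\tau)$, and define
$$L(\theta)=\mathbb E\{\rho_\tau(Y-W^\top\theta)-\rho_\tau(\varepsilon)\},\qquad g=-\nabla L,\qquad H=\mathbb E\{f(0\mid W)WW^\top\}.$$
The eigenvalues of $H$ lie in $[c,C]$. For a model $E$, let $\theta_E$ minimize $L$ over vectors supported on $E$, and put
$$r_E=\|\theta_{0,E^c}\|,\qquad\mu(E)=\sqrt n\,g(\theta_E)/\sigma_\tau .$$
The vector $\mu(E)$ vanishes on $E$.

For $j\notin E$, let $v_{j,E}$ equal $1$ at $j$, $-H_{EE}^{-1}H_{Ej}$ on $E$, and zero elsewhere. Then $\|v_{j,E}\|\le C$, and $Hv_{j,E}$ vanishes on $E$. Let $\sigma_j(E)^2=1-\Sigma_{jE}\Sigma_{EE}^{-1}\Sigma_{Ej}$, which lies in $[C_2^{-1},1]$. Finally, let
$$\xi=\sigma_\tau^{-1}n^{-1/2}\sum_iW_i\psi_\tau(\varepsilon_i).$$
Its summands are centered and sub-Gaussian, so $\mathbb E\exp(u^\top\xi)\le\exp(C\|u\|^2)$ for all $u$.

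Put $c_0=C_2^{-1/2}/4$. For an incorrect model $E$, define
$$\mathcal C(E)=\{j:|\mu_j(E)|\ge c_0\|\mu(E)\|_\infty\}.$$
Call a finite sequence of models starting at $E_0$ *admissible* if each step adds an element of $\mathcal C(E)$ to an incorrect model $E$. This notion is non-random.

**Lemma S.1.** *For every model $E$ and $j\notin E$:*

*(a) $cr_E^2\le L(\theta_E)\le Cr_E^2$, $\|\theta_E-\theta_0\|\le Cr_E$, and $\|\mu(E)\|\le C\sqrt n\,r_E$.*

*(b) If $E$ is incorrect, then $\|\mu(E)\|_\infty\ge c\sqrt n\,r_E|\mathcal A\setminus E|^{-1/2}$ and $|\mathcal C(E)|\le Cs$.*

*(c) $|\mu_j(E)-\sqrt n\,v_{j,E}^\top H\theta_0/\sigma_\tau|\le C\sqrt n\,r_E^2$.*

*Moreover, (d) every admissible sequence has at most $C_*s$ steps, for a constant $C_*$.*

**Proof.** With $\Delta=\theta-\theta_0$, we have $\nabla^2L(\theta)=\mathbb E\{f(W^\top\Delta\mid W)WW^\top\}\preceq CI$. The Lipschitz condition and A1 give
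$$\|g(\theta)+H\Delta\|\le C\|\Delta\|^2. \tag{S.3}$$
For a unit vector $u$, the Cauchy–Schwarz and Markov inequalities give $\mathbb E\{(u^\top W)^2I(|W^\top\Delta|>M)\}\le C\|\Delta\|/M$. Taking $M$ large and using A3 shows that $L$ is strongly convex on each ball of fixed radius about $\theta_0$, uniformly in $n$. In particular, $L(\theta)\ge c\min(\|\Delta\|^2,\|\Delta\|)$.

Restricting $\theta_0$ to $E$ gives $L(\theta_E)\le Cr_E^2\le C$. Hence $\|\theta_E-\theta_0\|$ is bounded by a constant $R_0$. Since $\|\theta_E-\theta_0\|\ge r_E$ and $g$ is Lipschitz, (a) follows.

For $J\subset\mathcal A\setminus E$, let $\theta'$ be the restriction of $\theta_0$ to $E\cup J$. By convexity,
$$L(\theta_E)-L(\theta')\le g(\theta_E)^\top(\theta'-\theta_E)\le\|g(\theta_E)\|_\infty|J|^{1/2}r_E. \tag{S.4}$$
Taking $J=\mathcal A\setminus E$ proves the first claim in (b). The second follows by comparing it with the bound on $\|\mu(E)\|$. Part (c) follows from (S.3), because $g_j(\theta_E)=v_{j,E}^\top g(\theta_E)$ and $v_{j,E}^\top H\theta_E=0$.

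Part (d) is a multiscale argument in the spirit of Zhang (2011). Let $\mathcal T(y)$ be the largest number of active coefficients whose squares sum to at most $y$. Consider a step from $E$ to $E'$, and write $y=L(\theta_E)>0$. Let $I$ index the $\mathcal T(\epsilon y)$ smallest active coefficients in absolute value, and let $J=\mathcal A\setminus(E\cup I)$.

For a small constant $\epsilon$, we have $L(\theta')\le C\epsilon y\le y/2$, so $J$ is nonempty. The squared coefficients on $I\cup J$ sum to at most $\epsilon y+r_E^2\le C'y$. Therefore
$$1\le|J|\le\mathcal T(C'y)-\mathcal T(\epsilon y).$$
By (S.4) and (a), $\|g(\theta_E)\|_\infty^2\ge cy/|J|$. Minimizing along the added coordinate now gives $L(\theta_{E'})\le(1-c/|J|)y$.

It follows that the number of steps with $y\in(2^k,2^{k+1}]$ is at most $C\{\mathcal T(C'2^{k+1})-\mathcal T(\epsilon2^k)\}$. The intervals $(\epsilon2^k,C'2^{k+1}]$ have bounded overlap, and $\mathcal T$ increases from $0$ to $s$. Summing over all integers $k$ proves (d). ∎

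**Lemma S.2.** *Suppose that $s\le\ell$. There are constants $\epsilon_n\to0$ such that, with probability tending to one, $\|\xi\|_\infty\le C\sqrt\ell$ and, for all models with $|E|\le\ell$ and all $j\notin E$,*
$$|\sigma_j(E)S_j(E)-\mu_j(E)|\le\epsilon_n|\mu_j(E)|+C\ell^{3/2}, \tag{S.5}$$
$$|\sigma_j(E)S_j(E)-\mu_j(E)-v_{j,E}^\top\xi|\le\epsilon_n\ell^{-1/2}\quad\text{if }\sqrt n\,r_E\le\ell^3. \tag{S.6}$$

**Proof.** *Step 1: uniform bounds.* Let $\hat\Sigma=n^{-1}\sum_iW_iW_i^\top$ and $\hat g(\theta)=n^{-1}\sum_iW_i\psi_\tau(Y_i-W_i^\top\theta)$. With probability tending to one, $\max_{i,j}|W_{ij}|\le b_n=C\sqrt\ell$ and $\|\xi\|_\infty\le C\sqrt\ell$. Also with probability tending to one, for all $2\ell$-sparse $u$ and $\Delta$ with $\|\Delta\|\le R_0+1$,
$$|u^\top(\hat\Sigma-\Sigma)u|\le C\ell n^{-1/2}\|u\|^2, \tag{S.7}$$
$$\|\hat g(\theta_0+\Delta)-g(\theta_0+\Delta)-\hat g(\theta_0)\|_\infty\le C\{\ell(\|\Delta\|/n)^{1/2}+\ell^{5/2}/n\}. \tag{S.8}$$
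Inequality (S.7) follows from Bernstein's inequality on $1/4$-nets of the sparse unit spheres, whose total size is $e^{C\ell^2}$.

For (S.8), replace the factor $W$ by $WI(\|W\|_\infty\le b_n)$. This leaves the sample unchanged on the preceding event and changes expectations by at most $n^{-2}$. Take an $n^{-2}$-net on each support, again of total size $e^{C\ell^2}$. At a net point $\Delta'$, each summand is bounded by $b_n$ and has variance at most
$$\mathbb E\{W_j^2I(|\varepsilon|\le|W^\top\Delta'|)\}\le C\|\Delta'\|.$$
Bernstein's inequality gives (S.8) on the net.

Moving from $\Delta'$ to a point within distance $n^{-2}$ on the same support changes the $i$th summand only if $|\varepsilon_i-W_i^\top\Delta'|\le C\ell n^{-2}$. By Bernstein's inequality, at most $C\ell^2$ indices satisfy this, simultaneously over the net. They contribute at most $Cb_n\ell^2/n$, and $g$ changes by $O(n^{-2})$. This proves (S.8).

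*Step 2: the estimators.* Step 1 gives $\|\hat g-g\|_\infty\le C\ell n^{-1/2}$ on the set considered there. Let $\theta$ be supported on $E$, with $\|\theta-\theta_E\|=r=C''\ell^{3/2}n^{-1/2}$. For large $C''$, strong convexity gives
$$-\hat g(\theta)^\top(\theta-\theta_E)\ge cr^2-C\ell^{3/2}n^{-1/2}r>0 .$$
Since $-\hat g$ is a subgradient of the convex sample loss, every minimizer satisfies
$$\|\hat\theta_E-\theta_E\|\le C\ell^{3/2}n^{-1/2}. \tag{S.9}$$

Given the design, the responses have a joint density. Thus, almost surely, each fit has at most $|E|$ zero residuals. The optimality condition then gives $|\hat g_i(\hat\theta_E)|\le\ell b_n/n$ for $i\in E$. Consequently, $\sqrt n\,u^\top\hat g(\hat\theta_E)=O(\ell^2n^{-1/2})$ for every $u$ of bounded norm supported on $E$.

Let $\hat\sigma_j^2=n^{-1}\sum_iX_{ij}^{*2}$. By (S.7), the least squares coefficients defining $X^*_{ij}$ have bounded norm, and $\hat\sigma_j=\sigma_j(E)\{1+O(\ell n^{-1/2})\}$. Therefore
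$$\sigma_\tau\hat\sigma_jS_j(E)=\sqrt n\,\hat g_j(\hat\theta_E)+O(\ell^2n^{-1/2})=\sqrt n\,v_{j,E}^\top\hat g(\hat\theta_E)+O(\ell^2n^{-1/2}).$$

*Step 3: the expansions.* The first equality, (S.9) and the Lipschitz property of $g$ give (S.5).

If $\sqrt n\,r_E\le\ell^3$, then $\|\hat\theta_E-\theta_0\|\le C\ell^3n^{-1/2}$. Apply (S.3) and (S.8), using $\|v_{j,E}\|_1\le C\sqrt\ell$ and $v_{j,E}^\top H\hat\theta_E=0$, to obtain
$$\sqrt n\,v_{j,E}^\top\hat g(\hat\theta_E)=\sigma_\tau v_{j,E}^\top\xi+\sqrt n\,v_{j,E}^\top H\theta_0+O(\ell^3n^{-1/4}+\ell^{13/2}n^{-1/2}).$$
The remainder is $o(\ell^{-1/2})$ because $\ell^{14}=o(n)$. The leading terms are $O(\ell^3)$, so replacing $\hat\sigma_j$ by $\sigma_j(E)$ costs $O(\ell^4n^{-1/2})$. Lemma S.1(c) now gives (S.6). ∎

Define a graph on $\{1,\ldots,p\}$ by joining $i\ne j$ when $\max(|H_{ij}|,|\Sigma_{ij}|)>\ell^{-7}$. The rows of $H$ and $\Sigma$ have bounded norms, so all degrees are at most $C\ell^{14}$. The next lemma adapts the decay argument of Demko et al. (1984).

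**Lemma S.3.** *There is a constant $C_0$ such that the following holds for large $n$. If $|E|\le\ell$, and $i,j\notin E$ are at graph distance greater than $C_0\log\ell$, then $|(Hv_{j,E})_i|\le\ell^{-5}$.*

**Proof.** We have $(Hv_{j,E})_i=H_{ij}-H_{iE}H_{EE}^{-1}H_{Ej}$. In the principal submatrix on $E\cup\{i,j\}$, set to zero all off-diagonal entries that are not edges, and call the result $\tilde H$. This perturbation has norm $O(\ell^{-6})$. It changes the displayed expression by $O(\ell^{-6})$, and the eigenvalues of $\tilde H$ lie in a fixed interval $[a,b]$ with $0<a<b$. Now $\tilde H_{ij}=0$ and
$$\tilde H_{iE}\tilde H_{EE}^{-1}\tilde H_{Ej}=b^{-1}\sum_{k\ge0}\tilde H_{iE}(I-\tilde H_{EE}/b)^k\tilde H_{Ej}.$$
The $k$th term vanishes unless a path of length at most $k+2$ joins $i$ and $j$. The sum is therefore $O\{(1-a/b)^{C_0\log\ell}\}$, which is $O(\ell^{-6})$ for large $C_0$. ∎

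### S3. Proofs of Theorems 1–3

We use two published results.

- By Proposition 2.1 of Chernozhukov et al. (2017), a normalized sum of i.i.d. centered vectors in $\mathbb R^d$, with unit variances and uniformly sub-exponential coordinates, differs from its Gaussian analog by $O[\{\log^7(dn)/n\}^{1/6}]$, uniformly over rectangles.
- By Lemma 6 of Cai et al. (2014), the limit (S.10) below holds for a centered, unit-variance Gaussian vector whose correlations are bounded away from $\pm1$ and have bounded row sums of squares.

The marker coordinates of $\xi$ have covariance $\mathbb E(XX^\top)$, which meets these requirements by A2. Hence
$$\Pr\Big(\max_{j\le d}\xi_j^2-2\ell+\log\ell\le x\Big)\to\exp(-\pi^{-1/2}e^{-x/2}). \tag{S.10}$$
Let $t^2=2\ell-\log\ell-\log\pi-2\log\{-\log(1-\gamma)\}$. For $k\le\ell$, the rule continues at $E_k$ exactly when $\max_j|S_j(E_k)|$ reaches a non-random threshold equal to $t+o(\ell^{-1/2})$, uniformly in $k$.

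**Proof of Theorem 1.** *Step 1: a small non-random set.* Let $\mathcal B$ consist of the protected indices and all indices within distance $C_0\log\ell$ of $\mathcal A$. Then $\log|\mathcal B|=O\{(\log\ell)^2\}$. Since $Hv_{j,E}$ vanishes on $E$, Lemmas S.1(c) and S.3 give
$$|\mu_j(E)|\le C\sqrt n\,r_E(\ell^{-9/2}+r_E),\qquad j\notin\mathcal B,\quad|E|\le\ell. \tag{S.11}$$

Let $N$ be the union of $\mathcal B$ and all models that occur in admissible sequences. These models have size at most $K=q+C_*s=o(\ell)$.

Under A4(i), the right side of (S.11) is $o(\sqrt n\,r_Es^{-1/2})$. Lemma S.1(b) then gives $\mathcal C(E)\subset\mathcal B$, so $N=\mathcal B$. Under A4(ii), Lemma S.1(b) and (d) show that there are at most $\exp\{C(s+1)\log(s+2)\}=e^{o(\ell)}$ admissible sequences.

In either case, $\log|N|=o(\ell)$. Let $N'$ consist of $N$ and its neighbors in the graph. Then $\log|N'|=o(\ell)$ as well.

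*Step 2: the noise on $N'$.* For each $j\in N'$, apply Proposition 1 with $h$ the $j$th column of $H$, with $\delta=b=\lambda=\|H\|$, and with $x=\log|N'|+\log\ell$. Together with the sub-Gaussian bound for $\xi_j$, this gives, with probability tending to one,
$$\max_{j\in N'}\ \max_{|E|\le K,\ j\notin E}|v_{j,E}^\top\xi|\le C(K+\log|N'|+\log\ell)^{1/2}=o(\sqrt\ell). \tag{S.12}$$
Let $\Omega_n$ be the event on which (S.12) and the conclusions of Lemma S.2 hold. On $\Omega_n$, all error terms below have uniform non-random bounds.

*Step 3: one step of the algorithm.* Work on $\Omega_n$, and let $E$ be the last model of an admissible sequence.

Suppose first that $\sqrt n\,r_E>\ell^3$. Lemma S.1(b) gives $\|\mu(E)\|_\infty\ge c\ell^{5/2}$. By (S.5), the rule continues and selects an element of $\mathcal C(E)$.

Suppose next that $\sqrt n\,r_E\le\ell^3$. An index $j\notin N'$ has no neighbor in $E\subset N$. Thus $v_{j,E}^\top\xi=\xi_j+O(\ell^{-11/2})$ and $\sigma_j(E)=1+O(\ell^{-13})$. By (S.6), (S.11) and (S.12),
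$$S_j(E)=\xi_j+o(\ell^{-1/2}),\quad\mu_j(E)=o(\ell^{-1/2}),\qquad j\notin N', \tag{S.13}$$
$$\sigma_j(E)S_j(E)=\mu_j(E)+o(\sqrt\ell),\qquad j\in N'\setminus E. \tag{S.14}$$

If the rule continues and selects $j\in N'$, then $|S_j(E)|\ge\sqrt\ell$. Equations (S.13) and (S.14) then give
$$|\mu_j(E)|\ge\tfrac12C_2^{-1/2}|S_j(E)|>0,\qquad\|\mu(E)\|_\infty\le2|S_j(E)|.$$
Since $\mu$ vanishes at correct models, $E$ is incorrect, and $j\in\mathcal C(E)$. Thus selecting a marker in $N'$ always extends the admissible sequence.

*Step 4: conclusion.* Choose $\epsilon_n'\to0$ slowly enough, and consider the event
$$\Omega_n\cap\Big\{\max_{j\le d}|\xi_j|\le t-\epsilon_n'\ell^{-1/2}\Big\}.$$
By (S.10), its probability tends to $1-\gamma$. On this event, (S.13) prevents any marker outside $N'$ from reaching the threshold in the second case of Step 3.

By induction, the whole selected path is admissible. It therefore stays in $N$, has at most $C_*s$ steps, and never extends a correct model. Finally, $\hat k^*\le\hat k$. ∎

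**Proof of Theorem 2.** Work on $\Omega_n$. At an incorrect model, Lemma S.1(b) gives $\|\mu(E)\|_\infty\ge cC_5\sqrt\ell$. In the second case of Step 3, this maximum is attained in $N'$, by (S.13). For large $C_5$, (S.14) shows that the largest absolute score in $N'$ exceeds both the threshold and $\|\xi\|_\infty+1$.

The rule therefore continues along an admissible sequence until it reaches a correct model, where $\mu(E_{k_0})=0$. We have $\max_{j\in N'}|\xi_j|=o_p(\sqrt\ell)$, while $\max_{j\le d}\xi_j^2/\ell\to2$ in probability. Equations (S.13) and (S.14) now give
$$T(E_{k_0})=\max_{j\le d}\xi_j^2+o_p(1),$$
and (S.10) completes the proof. ∎

**Proof of Theorem 3.** We may assume that $c_*\le1/2$. Let $m=\lfloor c_*\ell/2\rfloor$. Let $\kappa_M$ be the expected maximum of $M$ independent standard normal variables, and fix $M$ such that $c_*\kappa_M^2>24$.

*Step 1: one group.* Let $U_0,U_1,U_2,V_1,\ldots,V_M$ be independent standard normal variables, regarded as orthonormal vectors in $L^2$. A group consists of the $M+2$ markers
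$$A_\pm=U_0\pm\eta U_1,\qquad D_j=U_0+\eta(2U_1+U_2+\eta V_j),\quad j=1,\ldots,M,$$
each rescaled to unit variance. Given a set of selected markers in the group, let $\chi$ denote the absolute inner product of $U_1$ with the normalized residual of another marker. As $\eta\to0$, we have:

| Selected | Leader | Its $\chi$ | $\chi$ of the other markers |
|---|---|---|---|
| none | every $D_j$ | $2\eta+O(\eta^3)$ | $\eta+O(\eta^3)$ for $A_\pm$ |
| $D_j$ | $A_-$ | $3/\sqrt{10}+o(1)$ | $1/\sqrt2+o(1)$ for $A_+$; $o(1)$ for $D_l$ |
| $D_j,A_-$ | $A_+$ | $1/\sqrt{10}+o(1)$ | $o(1)$ for $D_l$ |

The first row is immediate. For the others, note that $A_+-D_j$, $A_--D_j$ and $D_l-D_j$ are proportional to $U_1+U_2+\eta V_j$, $3U_1+U_2+\eta V_j$ and $V_l-V_j$, respectively. The selected spans converge to those of $\{U_0\}$ and $\{U_0,3U_1+U_2\}$. In the last row, the residual of $A_+$ is proportional to that of $U_1$. Once $A_+$ has also entered, every $\chi$ is zero.

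Fix $\eta\in(0,1)$ so small that, in each row, the leader exceeds the other markers by at least $\eta/2$. We also require the leaders in the last two rows to exceed the leader in the first row by at least $\eta/2$.

*Step 2: the distribution.* Take $m$ independent groups, indexed by $k$, and one further marker
$$X_*=m^{-1/2}\sum_{k=1}^mU_{2,k}.$$
Let the remaining markers be independent standard normal variables.

Within a group, the markers and $U_2$ are linearly independent. Consider a combination of the group markers and $X_*$ in which $X_*$ has coefficient $\alpha$. The contribution of each group to its variance is within constant factors of the sum of that group's squared coefficients and $\alpha^2/m$. Summing over the groups proves A2, with a constant depending only on $M$ and $\eta$.

Let $\varepsilon$ be independent of $X$ and distributed as $N\{-\Phi^{-1}(\tau),1\}$, with density $f$. Set
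$$Y=\Lambda\frac{\sigma_\tau}{f(0)}\Big(\frac\ell n\Big)^{1/2}\sum_{k=1}^mU_{1,k}+\varepsilon,$$
where $\Lambda$ is a large constant. Since $U_1=(A_+-A_-)/(2\eta)$, the active markers are the $A_{\pm,k}$. Thus $s=2m$ and $\sqrt n\|\beta_0\|=O(\ell)$, and A1–A3 and A4(i) hold.

For a linear combination $\phi$ of the underlying normal variables, write $\zeta(\phi)=\sigma_\tau^{-1}n^{-1/2}\sum_i\phi_i\psi_\tau(\varepsilon_i)$. Given the errors, the values of $\zeta$ at the underlying variables are independent centered normal variables. Their common variance tends to one in probability.

Let $\phi_{j,E}$ be the normalized population residual of marker $j$ on $E$. Since $H=f(0)\Sigma$, (S.6) and Lemma S.1(c) give
$$S_j(E)=\Lambda\sqrt\ell\,\Big\langle\phi_{j,E},\sum_kU_{1,k}\Big\rangle+\zeta(\phi_{j,E})+o_p(\ell^{-1/2}), \tag{S.15}$$
uniformly over $j\notin E$ and $|E|\le3m+1$.

*Step 3: the path.* Suppose that only group markers have been selected. With probability tending to one, all noise terms in (S.15) are then at most $C\sqrt\ell$, with $C$ independent of $\Lambda$. Indeed, the residuals of the group markers and of $X_*$ lie in a fixed space of dimension $m(M+3)=O(\ell)$, and the other markers are their own residuals.

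Suppose also that each group is in one of the states listed in Step 1, and that at most one group has been started but not completed. An untouched group contributes nothing to the signal of $X_*$, because $U_2\perp U_1$. A completed group contributes nothing because $U_1$ lies in the selected span. By A2, the signal term of $X_*$ is therefore $O(\Lambda\sqrt{\ell/m})=O(1)$.

Choose $\Lambda$ with $\Lambda\eta/2>2C+5$. By (S.15) and induction, the rule processes one group at a time, selecting some $D_{J_k,k}$, then $A_{-,k}$, and then $A_{+,k}$. Each of these $3m$ statistics $T(E)$ exceeds $5\ell$, and $k_0=3m$.

When a group is started, its $M$ proxies have equal signal terms and positive scores. Their noise terms differ only through a fixed positive multiple of $\zeta(V_{j,k})$. Hence, uniformly in $k$,
$$\zeta(V_{J_k,k})=\max_{j\le M}\zeta(V_{j,k})+o_p(1).$$

*Step 4: the false rejection.* At $E_{3m}$, the selected span in group $k$ is that of $U_{0,k}$, $U_{1,k}$ and $U_{2,k}+\eta V_{J_k,k}$. The normalized residual of $X_*$ is therefore
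$$\{m(1+\eta^2)\}^{-1/2}\sum_{k=1}^m(\eta U_{2,k}-V_{J_k,k}).$$
By (S.15) and the law of large numbers, its score is
$$-\{m/(1+\eta^2)\}^{1/2}\{\kappa_M+o_p(1)\}.$$
Since $c_*\kappa_M^2>24$ and $\eta<1$, we have $T(E_{3m})>5\ell$ with probability tending to one.

Finally, $P_k\le d\exp\{-T(E_k)/2\}$ for $k\le3m$ and large $n$. All of $P_0,\ldots,P_{3m}$ are thus at most $d^{-3/2}\le\gamma/d$. Because $\hat k\le d$, the second stage retains the first $3m+1$ markers, and $\hat k^*>k_0$. ∎
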